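# Placing Controllers First: Degree and Approximation Thresholds for a Graph Division Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the controller placement game, a defender puts $k$ controllers on an $n$-vertex graph, and an attacker then deletes $\ell$ vertices. Gutowski, Junosza-Szaniawski, Lauerbach, and Wolff proved that it is $\Sigma_2^{\mathsf P}$-complete to decide whether the defender can keep $\delta$ vertices connected to controllers. We strengthen this theorem in two ways.

First, for every fixed $\varepsilon>0$, the required number of controllers is $\Sigma_2^{\mathsf P}$-hard to approximate within $\ell^{1-\varepsilon}$ and within $n^{1/3-\varepsilon}$, even on split graphs. A randomized algorithm with an $\mathsf{NP}$ oracle achieves ratio $O(\ell\log n)$, which nearly matches the first bound.

Second, the decision problem is $\Sigma_2^{\mathsf P}$-complete on bipartite graphs of maximum degree 3. For maximum degree 2 it is $\mathsf{NP}$-complete, already on disjoint unions of paths. Unless $\mathsf P=\mathsf{NP}$, this refutes the conjecture of Gutowski et al. that the problem is tractable on interval graphs and on graphs of bounded treewidth.

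## 1 Introduction

When two people share a cake by *I cut, you choose*, the chooser has the easy task, because the pieces are already on the table. The task is much harder if the cake is a network and the chooser must mark a few points before seeing any cut, receiving only the pieces that contain a mark.

This is the position of a network operator in the game of Fortz, Mycek, Pióro, and Tomaszewski [2]. The operator installs controllers, an adversary destroys some vertices, and a vertex stays in service if it can still reach a controller. Gutowski, Junosza-Szaniawski, Lauerbach, and Wolff [8, Theorem 2] showed that deciding whether $k$ controllers guarantee a given level of service is $\Sigma_2^{\mathsf P}$-complete.

Their theorem concerns an exact budget, and its proof uses graphs with a large clique. An operator could therefore hope that spare controllers, or a sparse network, make the problem easier. Gutowski et al. conjectured that it is polynomial-time solvable on interval graphs and on graphs of bounded treewidth [8, Section 6].

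***Our Contribution.*** We show that the problem stays $\Sigma_2^{\mathsf P}$-hard when the budget may be exceeded by a factor of $\ell^{1-\varepsilon}$ or $n^{1/3-\varepsilon}$, where $\ell$ is the attack size and $n$ is the number of vertices (Theorem 3). With randomness and an $\mathsf{NP}$ oracle, the ratios $O(\ell\log n)$ and $O(\sqrt{n\log n})$ are achievable (Theorem 5). For instances with $\ell\ge n^{1/4}$, which include our hard instances, the exponent of $\ell$ in the hardness result is optimal unless $\mathsf{NP}=\mathsf{coNP}$. In terms of $n$, a gap remains. All ratios in this paper refer to the number of controllers.

We also classify the decision problem by maximum degree (Corollary 8). It is $\Sigma_2^{\mathsf P}$-complete for degree 3, even on bipartite graphs and with a polynomial gap (Theorem 6). It is $\mathsf{NP}$-complete on disjoint unions of paths, on trees, and on connected interval graphs (Theorem 7). Hence both parts of the conjecture fail unless $\mathsf P=\mathsf{NP}$. Claims marked (⋆) are proved in Appendix A.

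***Related Work.*** The closest work is [8], and the last step of our first reduction uses its graph of node, edge, and copy vertices. Fröhlich and Ruzika [3] proved $\Sigma_2^{\mathsf P}$-completeness for a related location game in which edges are deleted. Grüne and Wulf [6] did so for many interdiction problems. Klimm and Matuschke [10] did so for the interdiction of paths with forbidden pairs. These completeness results concern exact solutions.

Umans [13] created gaps for $\Sigma_2^{\mathsf P}$ minimization problems by encoding the prefixes of a witness with a disperser, and Ta-Shma, Umans, and Zuckerman [12] sharpened his ratios. We use this encoding. Our setting adds two obstacles. The defender can place controllers on the vertices that implement the verifier, and every feasible defense has more than $\ell$ vertices. The attacker's certificate must therefore tolerate almost as many faults as it has vertices. We achieve this by running the verifier along a path in a faulty hypercube, using Valiant's routing through an intermediate vertex [14] and the forbidden-pairs gadget of Gabow, Maheshwari, and Osterweil [4].

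Our algorithm rounds Wolsey's relaxation for submodular cover [15]. Our reduction for paths encodes vertex cover as a subset-sum interdiction problem by means of a Sidon sequence, an idea of Caprara, Carvalho, Lodi, and Woeginger [1].

## 2 Preliminaries

We follow the notation of [8]. Let $G$ be a graph with $n$ vertices. A *$k$-defense* $D$ is a set of at most $k$ vertices, called *controllers*. An *$\ell$-attack* $A$ is a set of at most $\ell$ vertices. A vertex *survives* if it lies in a component of $G-A$ that meets $D$. All other vertices, including those in $A$, are *disabled*. We write $\mathcal U_{\mathrm{def}}(G,D,A)$ for the number of surviving vertices.

A graph is *split* if its vertices can be partitioned into a clique and an independent set. Our auxiliary multigraphs may have loops, and we call their vertices *nodes*. For a node set $X$, let $e(X)$ be the number of edges with all ends in $X$.

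***Complexity.*** Hardness refers to deterministic polynomial-time many-one reductions. We start from the following $\Sigma_2^{\mathsf P}$-complete problem [11]. By padding, we may assume that $m$ exceeds any fixed constant.

> **Problem:** Existential-2-Level-SAT
> **Input:** A Boolean formula $\varphi(x,y)$ of size at most $m$, where $x,y\in\{0,1\}^m$ and $m$ is given in unary.
> **Question:** Is there an $x$ such that $\varphi(x,y)$ holds for all $y$?

We need the expanders of Guruswami, Umans, and Vadhan.

**Theorem 1 ([7]).** *Fix $\gamma>0$. For all integers $2\le K\le N$, there is a bipartite graph with $N$ left vertices, left degree $d=O((\log N\log K)^{1+1/\gamma})$, and at most $d^2K^{1+\gamma}$ right vertices, in which every set of $K$ left vertices has at least $dK/2$ neighbors. The neighbors of a left vertex can be computed in time polynomial in $\log N$.*

***Problem Statements.*** Given positive integers $\ell$ and $\delta$, call a defense $D$ *safe* if $\mathcal U_{\mathrm{def}}(G,D,A)\ge\delta$ for every $\ell$-attack $A$. A safe defense exists exactly when $\delta\le n-\ell$, which we assume throughout. Let $\mathrm{opt}$ be the minimum size of a safe defense. Since controllers can be attacked, $\ell<\mathrm{opt}\le n$.

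> **Problem:** CP(Pure Defense, Any Pure Attack)
> **Input:** A graph $G$ and positive integers $k,\ell,\delta$.
> **Question:** Is $\mathrm{opt}\le k$?

The problem is *hard with gap $\rho$* if it is hard to distinguish $\mathrm{opt}\le k$ from $\mathrm{opt}>\rho k$.

## 3 Hardness of Approximation

We first turn a formula into a multigraph whose dense node sets are either cheap or very expensive to spoil. Both of our $\Sigma_2^{\mathsf P}$-hardness proofs start from this multigraph.

**Lemma 2.** *Let $1/\gamma$ be a fixed positive integer. There is a positive integer $c$ with the following property. Given $\varphi$ with $m\ge c$, and integers $q,R$ with $m\le q\le2^m$ and $R\ge1$, one can compute in time polynomial in $q$ and $R$ a multigraph $H$ and positive integers $t,\theta$ such that:*

*(a) $H$ consists of $R$ disjoint copies of a multigraph $H_0$, and $H_0,t,\theta$ do not depend on $R$. Moreover,*
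$$q\le t\le m^cq,\quad |V(H_0)|>t,\quad |E(H_0)|\ge\theta,\quad |V(H_0)|+|E(H_0)|\le m^cq^{2+2\gamma}.$$

*(b) If $\varphi$ is a yes-instance, there is a set $Z$ of at most $m^cR$ nodes such that $e(X)<\theta+|X\cap Z|$ for every set $X$ of $t$ nodes.*

*(c) If $\varphi$ is a no-instance, then for every set $F$ of at most $qR$ nodes there is a set $X$ of $t$ nodes with $X\cap F=\emptyset$ and $e(X)\ge\theta$.*

*Proof.* Exponents hidden in $m^{O(1)}$ depend only on $\gamma$. We take $c$ large enough to cover them and to justify the estimates for large $m$.

*Tours.* A *word* is a binary string of length at most $m$. Apply Theorem 1 with $N=2^{m+1}$ and $K=q$, and identify the words with distinct left vertices. Replace each right vertex by $m^3$ twins, and pad the right side to the next power of two. We identify it with $\{0,1\}^r$ and call its elements *positions*. Each word $p$ has a set $\Gamma(p)$ of $m^{O(1)}$ neighboring positions, and
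$$\Bigl|\bigcup_{p\in P}\Gamma(p)\Bigr|\ge m^3q/2\qquad\text{for every set $P$ of $q$ words.}\tag{1}$$
We have $2^r\le m^{O(1)}q^{1+\gamma}$. For large $m$ this gives $r\le3m$, and hence
$$2(r+1)(4r+3)<m^3/2.\tag{2}$$

A *state* is a word or the symbol $\top$. For a word $p=u01^j$, let $\mathrm{next}(p)=u1$. For $p=1^j$, including the empty word, let $\mathrm{next}(p)=\top$. The following *moves* are legal at a position $z$:

- *wait:* $p\to p$;
- *descend:* $p\to p0$, if $|p|<m$;
- *skip:* $p\to\mathrm{next}(p)$, if $z\in\Gamma(p)$;
- *refute:* $p\to\mathrm{next}(p)$, if $|p|=m$ and $\varphi(p,y)$ is false for some $y$.

The last three moves apply only to words. A *station* is a vertex of the hypercube $\{0,1\}^{r+1}$, and its position consists of its first $r$ bits. A *tour* is a simple path $s_0,\dots,s_T$ in this hypercube together with states $p_0,\dots,p_T$, where $p_0$ is the empty word, $p_T=\top$, and each move $p_{i-1}\to p_i$ is legal at the position of $s_i$.

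**Claim A (⋆).** *If $\varphi(x,y)$ holds for all $y$, then every tour visits a position in $\Gamma(p)$ for some prefix $p$ of $x$.*

**Claim B (⋆).** *If $\varphi$ is a no-instance, then every set of at most $q$ positions is avoided by some tour with at most $2q(2r+1)$ stations.*

*Paths with conflicts.* Give each station a block of Boolean variables that encodes a state. For each station $s$, take a CNF *start formula* saying that its state is the empty word, and a CNF *end formula* saying that its state is $\top$. For each ordered pair $(s,s')$ of adjacent stations, take a CNF *step formula* with private auxiliary variables. An assignment to the two blocks extends to a satisfying assignment of this formula exactly when it encodes a legal move at the position of $s'$. Legality is an $\mathsf{NP}$ predicate, so the Cook–Levin construction gives formulas of size $m^{O(1)}$. Let $L$ be the largest number of clauses in any of them, and set $t=4q(2r+1)(L+1)$.

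The *gadget* of a formula from a node $u$ to a node $v$ has one layer of new nodes per clause, with one node per literal of that clause. It has all arcs from $u$ to the first layer, from each layer to the next, and from the last layer to $v$.

Build a digraph with one node per station, and add the gadget of each step formula from $s$ to $s'$. For each station $s$, add its start gadget from a new *source* to $s$, and its end gadget from $s$ to a new *sink*. Add $t+q$ isolated *dummies*. Sources, sinks, and dummies are *terminals*. Finally, take $R$ disjoint copies of this digraph. Its maximum total degree $W$ is $m^{O(1)}$.

Two distinct nodes *conflict* if they lie in different copies, carry complementary literals, have a common in-neighbor, or have a common out-neighbor.

A conflict-free source–sink path yields a tour through the same stations, because its literals extend to an assignment satisfying all formulas that it traverses. Conversely, a tour yields an assignment satisfying the formulas along it, since its stations are distinct. Choosing a true literal in each clause gives a source–sink path with at most $t$ nodes. This path uses at most one node per layer, and at most one gadget entering and one leaving each station. Hence it is conflict-free.

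*The multigraph.* The nodes of $H$ are those of the $R$ copies. Join every non-conflicting pair by $W$ parallel edges. Add one further edge for each arc, and one loop at each terminal. Set
$$\theta=W\binom t2+t+1.$$
Each copy has at most $m^{O(1)}q^{1+\gamma}$ nodes, and its dummies alone span at least $\theta$ edges. This proves (a).

For any node set $X$, let $\mathrm{arc}(X)$, $\mathrm{term}(X)$, and $\mathrm{conf}(X)$ count the arcs, terminals, and conflicting pairs inside $X$. Define
$$\sigma(X)=\mathrm{arc}(X)+\mathrm{term}(X)-|X|-W\cdot\mathrm{conf}(X).$$
If $|X|=t$, then $e(X)=\theta-1+\sigma(X)$.

For (b), let $x$ be a witness for $\varphi$. In every copy, put into $Z$ all stations whose position lies in $\Gamma(p)$ for some prefix $p$ of $x$. Then $|Z|\le m^{O(1)}R$. It suffices to show that $\sigma(X)\le|X\cap Z|$ for node sets $X$ of any size.

Removing a node involved in a conflict loses at most $W$ arcs and one terminal, and it removes one node and at least one conflict. So it does not decrease $\sigma$, and we may assume that $X$ is conflict-free. Then $X$ induces a digraph with in-degrees and out-degrees at most one, that is, disjoint directed paths and cycles. A cycle contributes zero to $\sigma(X)$. A path contributes its number of terminals minus one. This is positive only for a source–sink path, which contributes one and meets $Z$ by Claim A. This proves (b).

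For (c), choose a copy that contains at most $q$ nodes of $F$. Assign each of its non-dummy nodes to a station: a station to itself, and any other node to a station at an end of its gadget. A source–sink path through a node also visits the assigned station. Apply Claim B to the positions of the stations assigned to nodes of $F$. We obtain a conflict-free source–sink path that avoids $F$ and has at most $t$ nodes. Pad it to a set $X$ of $t$ nodes with dummies of the same copy outside $F$. Then $\sigma(X)=1$, so $e(X)=\theta$. ∎

We can now bound from below how many spare controllers are needed to escape $\Sigma_2^{\mathsf P}$-hardness.

**Theorem 3.** *For every fixed $\varepsilon\in(0,1)$, CP(Pure Defense, Any Pure Attack) is $\Sigma_2^{\mathsf P}$-hard with gap $\max\{k,n^{1/3}\}^{1-\varepsilon}$, even on split graphs with $n^{1/4}\le\ell<k$. In particular, it is $\Sigma_2^{\mathsf P}$-hard with gap $\max\{\ell^{1-\varepsilon},n^{1/3-\varepsilon}\}$.*

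*Proof.* Choose $\gamma\le\min\{\varepsilon/2,1/3\}$ with $1/\gamma$ an integer. Apply Lemma 2 with $R=q=(3m^c)^{1/\gamma}$. This number is polynomial in $m$, and it is at most $2^m$ for large $m$.

As in [8], let $G$ have a clique of *node vertices*, one for each node of $H$. Each node vertex gets a pendant *copy vertex*. Each edge of $H$ gives an *edge vertex* adjacent to its one or two ends. The graph $G$ is split. Set
$$\ell=t,\qquad k=t+1+m^cq,\qquad\delta=n-(2t+\theta)+1.$$
By (a), $1\le\delta\le n-\ell$. A defense is safe exactly when every $\ell$-attack disables fewer than $2t+\theta$ vertices.

Suppose that $\varphi$ is a yes-instance. Defend any $t+1$ node vertices and the copy vertices of $Z$. Consider an $\ell$-attack $A$, let $X'$ be its set of node vertices, and extend $X'$ to a set $X$ of $t$ nodes. Some controller in the clique is not attacked, so all node vertices outside $X'$ survive. A disabled vertex outside $A$ is therefore an edge vertex with all ends in $X'$, or a copy vertex of $X'\setminus Z$. By (b), the number of disabled vertices is at most
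$$t+e(X')+|X'\setminus Z|\le2t+e(X)-|X\cap Z|<2t+\theta.$$
Hence $\mathrm{opt}\le k$.

Suppose that $\varphi$ is a no-instance, and let $|D|\le q^2$. Form $F$ from the node vertices in $D$ and one neighbor of every other vertex in $D$. Attack the set $X$ given by (c). This disables $X$, its $t$ copy vertices, and at least $\theta$ edge vertices, since none of these is defended. Hence $\mathrm{opt}>q^2$.

Finally, $k\le3m^cq=q^{1+\gamma}$ and $n\le2m^cq^{3+2\gamma}\le q^{3+3\gamma}\le\ell^4$. Therefore
$$k\cdot\max\{k,n^{1/3}\}^{1-\varepsilon}\le q^{(1+\gamma)(2-\varepsilon)}\le q^2.\qquad∎$$

For algorithms without an oracle, the same graph gives a simpler bound.

**Observation 4.** *Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm approximates $\mathrm{opt}$ on split graphs within $n^{1-\varepsilon}$, for any fixed $\varepsilon\in(0,1)$.*

*Proof.* Take a Clique instance $(H_0,t)$ [9] with $t\ge2$ and at least one edge. Build $G,\ell,\delta$ as above from $R$ copies of $H_0$, with $\theta=\binom t2$. If $H_0$ has no $t$-clique, the first argument applies with $Z=\emptyset$ and gives $\mathrm{opt}\le t+1$. Otherwise, the second argument gives $\mathrm{opt}\ge R$. Since $n/R$ does not depend on $R$, a polynomially large $R$ ensures $R/(t+1)>n^{1-\varepsilon}$. ∎

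## 4 Approximation with an Oracle

An $\mathsf{NP}$ oracle models access to an integer programming solver. An algorithm with such an oracle that runs in expected polynomial time and always achieves ratio $\ell^{1-\varepsilon}$ would collapse the polynomial hierarchy, by Theorem 3. We show that a slightly larger ratio is achievable. Let
$$\rho=\min\{(\ell+1)\ln n+2,\ n/\ell\}.$$
Then $\rho=O(\ell\log n)$ and $\rho=O(\sqrt{n\log n})$.

**Theorem 5.** *A randomized algorithm with an $\mathsf{NP}$ oracle finds a safe defense of size at most $\rho\cdot\mathrm{opt}$ in expected polynomial time. Moreover, CP(Pure Defense, Any Pure Attack) is not $\Sigma_2^{\mathsf P}$-hard with gap $\rho$ unless $\mathsf{NP}=\mathsf{coNP}$.*

*Proof.* It suffices to consider the at most $n^\ell$ attacks $A$ of size exactly $\ell$. For each of them, $f_A(T)=\min\{\delta,\mathcal U_{\mathrm{def}}(G,T,A)\}$ is a truncated coverage function, so it is monotone and submodular. Let $\tau$ be the minimum of $\sum_vx_v$ over all $x\in[0,1]^{V(G)}$ that satisfy
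$$\sum_vx_v\bigl(f_A(T\cup\{v\})-f_A(T)\bigr)\ge\delta-f_A(T)\qquad\text{for all $A$ and all }T\subseteq V(G).\tag{3}$$
By submodularity, the incidence vector of a safe defense is feasible, so $\tau\le\mathrm{opt}$. Taking $T=\emptyset$ shows that $\tau\ge1$. An $\mathsf{NP}$ oracle can find a violated inequality, so the ellipsoid method [5] computes an optimal $x$ in polynomial time.

Draw $s=\lceil\tau\ln(2n^{\ell+1})\rceil$ vertices independently, choosing $v$ with probability $x_v/\tau$. Let $T$ be the set drawn so far. By (3), each draw multiplies the expected deficit $\delta-f_A(T)$ by at most $1-1/\tau$. The expected final deficit, summed over all attacks, is at most $n^\ell\delta e^{-s/\tau}\le1/2$. Deficits are nonnegative integers, so the sample is safe with probability at least $1/2$.

We test safety with the oracle and repeat until the test succeeds. The result has at most $s\le((\ell+1)\ln n+2)\tau$ vertices, and also at most $n$. With $\tau'=\max\{\tau,\ell\}\le\mathrm{opt}$, its size is thus at most $\rho\tau'$. This proves the first statement.

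We have also shown that $\tau'\le\mathrm{opt}\le\rho\tau'$. So $\mathrm{opt}\le k$ implies $\tau'\le k$, whereas $\mathrm{opt}>\rho k$ implies $\tau'>k$. Deciding whether $\tau'>k$ is in $\mathsf{NP}$, because at most $n$ inequalities of (3), together with the bounds on $x$, already force the value $\tau$. Hardness with gap $\rho$ would therefore give $\Sigma_2^{\mathsf P}\subseteq\mathsf{coNP}$. ∎

If $\ell\ge n^{1/4}$, then $\rho=O(\ell\log\ell)$. Thus, unless $\mathsf{NP}=\mathsf{coNP}$, the gap $\ell^{1-\varepsilon}$ in Theorem 3 cannot be raised to $\ell^{1+\varepsilon}$.

## 5 Restricted Graph Classes

We next remove the large clique from the construction. Each node becomes a well-connected block of degree 3, and the attacker pays for the edges leaving the blocks that it disables.

**Theorem 6.** *CP(Pure Defense, Any Pure Attack) is $\Sigma_2^{\mathsf P}$-complete on connected bipartite graphs of maximum degree 3. For some constant $\eta>0$, it is $\Sigma_2^{\mathsf P}$-hard with gap $n^\eta$ on these graphs.*

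*Proof.* Membership follows from [8, Theorem 2]. For hardness, use Lemma 2 with $\gamma=1$ and $q=(3m^c)^2$. Let $\Delta_0$ be the maximum degree of $H_0$, counting loops twice. Set
$$\Delta=(t+1)\Delta_0+2\theta,\qquad\ell=\Delta t-2\theta,\qquad R=\ell+1,\qquad k=(2m^c+1)R.$$
This choice of $R$ is possible because $H_0,t,\theta$ do not depend on it.

Obtain $H^+$ from $H$ by deleting the loops and joining every node $v$ to a new node $o$ by $\Delta-\deg_H(v)$ parallel edges. For $X\subseteq V(H)$, exactly $\Delta|X|-2e(X)$ edges of $H^+$ leave $X$.

Let $w$ be the least even integer larger than $\ell+2+\Delta|V(H)|$. A *block* consists of $2w$ disjoint paths with $w$ vertices each, namely $w$ *rows* and $w$ *columns*. For all $i,j$, the $j$-th vertex of row $i$ is joined to the $i$-th vertex of column $j$. A block is bipartite and has maximum degree 3. The ends of each row have degree 2 and opposite colors.

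The graph $G$ has one block for each node of $H^+$. For each edge of $H^+$, reserve a private row in each of the two corresponding blocks, and join oppositely colored ends of these rows by a *link*. Then $G$ is connected and bipartite and has maximum degree 3. Set $\delta=n-2w^2t+1$.

Suppose that $\varphi$ is a yes-instance. Place $\ell+1$ controllers in the block of $o$ and two in the block of each node of $Z$, all on distinct unreserved rows. This uses at most $k$ controllers.

An $\ell$-attack touches at most $\ell<w$ rows and columns in total. In each block, the untouched rows and columns therefore form a connected set, which we call its *bulk*. The bulk of $o$ contains a controller and survives. Let $X$ be the set of nodes whose bulks are disabled. For each edge of $H^+$ leaving $X$, one of its two rows is touched. Every row with a controller in a block of $X$ is touched as well. These rows are distinct, so
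$$\ell\ge\Delta|X|-2e(X)+2|X\cap Z|.$$
If $|X|>t$, the right side is at least $(\Delta-\Delta_0)(t+1)=\Delta t+2\theta>\ell$. If $|X|=t$, it exceeds $\Delta t-2\theta=\ell$ by (b). Hence $|X|<t$, and at most $2w^2(t-1)+\ell w<2w^2t$ vertices are disabled. Thus $\mathrm{opt}\le k$.

Suppose that $\varphi$ is a no-instance, and let $|D|\le qR$. By (c), there is a set $X$ of $t$ nodes with $e(X)\ge\theta$ whose blocks contain no controller. Attack the inner end of each link leaving these blocks. This takes at most $\Delta t-2\theta=\ell$ vertices and disables at least $2w^2t$. Thus $\mathrm{opt}>qR\ge\sqrt q\,k$.

All parameters are bounded by a fixed polynomial in $q$. So $\sqrt q\ge n^\eta$ for a constant $\eta>0$. ∎

On interval graphs and graphs of bounded treewidth, a best attack can be computed in polynomial time [8, Theorems 7 and 8]. Finding a defense is nevertheless hard, even for disjoint unions of paths. These are unit interval graphs of treewidth 1.

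**Theorem 7.** *CP(Pure Defense, Any Pure Attack) is $\mathsf{NP}$-complete on each of the following classes: disjoint unions of paths, trees, and connected interval graphs.*

*Proof.* The algorithms just cited verify a defense, which gives membership. We reduce from the following $\mathsf{NP}$-hard problem [9].

> **Problem:** VertexCover
> **Input:** A graph with nodes $1,\dots,N$ and a positive integer $b\le N$.
> **Question:** Is there a set of at most $b$ nodes that meets every edge?

Set $B=7N^3$ and $t=(2N+6)B$. Create an *item* of weight $a_i=B+i+2Ni^2$ for every node $i$, and an item of weight $t-a_i-a_j$ for every edge $\{i,j\}$. All weights lie strictly between $1$ and $t$.

**Claim C (⋆).** *A set of items has total weight $t$ if and only if it consists of an edge and its two ends.*

Let $h$ be the number of items. In addition, create $f=h+b+t+2$ *fillers* of weight $t+1$. Let $k$ be $b$ plus the total weight of all items and fillers, and let $\lambda=t(t+k+1)$. For each item or filler of weight $a$, the graph $G_0$ has a separate path with $\lambda a$ vertices. Its number $n_0$ of vertices is polynomial in $N$. We prove two statements.

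1. If a vertex cover of size at most $b$ exists, then some $k$-defense containing all path ends limits every $t$-attack to fewer than $\lambda t-k$ disabled vertices.
2. Otherwise, against every $k$-defense some $t$-attack disables at least $\lambda t$ vertices.

*Proof of statement 1.* Call the paths of the cover's nodes *reinforced* and all other paths *ordinary*. On a path of weight $a$, place $a$ controllers if it is ordinary and $a+1$ if it is reinforced. Include both ends, and space the controllers as evenly as possible.

Consider a path with $j$ attacked vertices, where $1\le j\le t$, and let $g$ be the largest distance between consecutive controllers on it. Every maximal disabled segment begins and ends with an attacked vertex and contains no unattacked controller. Consecutive attacked vertices in a segment are thus at distance at most $g$. So at most $(j-1)g+1$ vertices of the path are disabled. This gives the following bounds on their number.

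- On a reinforced path, $g\le\lambda$, so the number is at most $\lambda j-(\lambda-1)$.
- On an ordinary path with $j<a$, we have $g\le\lambda a/(a-1)+1$ and $a-1\le t$. The number is at most
$$\lambda j-\lambda\frac{a-j}{a-1}+j\le\lambda j-\frac\lambda t+t=\lambda j-(k+1).$$
- On an ordinary path with $j\ge a$, the number is at most $\lambda a=\lambda j-\lambda(j-a)$.

Every attacked path therefore loses at most $\lambda j$ vertices, and it loses at most $\lambda j-(k+1)$ unless it is ordinary and $j=a$. It remains to consider attacks in which all attacked paths are ordinary with $j=a$. These paths belong to items, since fillers are too heavy. By Claim C, their weights cannot sum to $t$, because every edge has a reinforced end. The total loss is then at most $\lambda(t-1)<\lambda t-k$.

*Proof of statement 2.* The *excess* of a path is its number of controllers minus its weight. The excesses sum to at most $b$. If a filler has negative excess, attacking its at most $t$ controllers disables $\lambda(t+1)$ vertices. Assume that this does not happen.

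Suppose first that no item has negative excess. Then at most $b$ items have positive excess. They cannot meet all triples in Claim C, since replacing each edge item by one of its ends would give a vertex cover. Some triple therefore has excess zero on all three paths. Attacking their $t$ controllers disables $\lambda t$ vertices.

Otherwise, let $-\mu<0$ be the smallest excess, attained by an item of weight $a$. The total excess of the fillers is at most $b+h\mu<f\mu$. Hence some filler has $d$ controllers with $t+1\le d\le t+\mu$. Attack the $a-\mu$ controllers of the item, which disables $\lambda a$ vertices. With $j=t-a$, the remaining budget is $j+\mu\le t<d$.

Close the filler's path into a cycle. By averaging, some $j+\mu$ cyclically consecutive controllers span an arc of length at least
$$\frac{(j+\mu-1)\lambda(t+1)}{t+\mu}\ge\lambda j.$$
The inequality holds because $(j+\mu-1)(t+1)-j(t+\mu)=(\mu-1)(t+1-j)\ge0$. Attacking these controllers disables the whole arc in the cycle, and hence also in the path. In total, at least $\lambda(a+j)=\lambda t$ vertices are disabled.

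*The three classes.* For disjoint unions of paths, take $G_0$ with $\ell=t$ and $\delta=n_0-\lambda t+1$.

For the connected classes, add a *hub* with $M=n_0+k+t+2$ pendant leaves. Joining the hub to one end of every path gives a tree. Joining it to every vertex of $G_0$ gives a connected interval graph. In both cases keep $k$, and set
$$\ell=t+1,\qquad\alpha=M+1+\lambda t-k,\qquad\delta=n-\alpha+1.$$

If a small cover exists, use the defense from statement 1. An attack containing the hub disables fewer than $\alpha$ vertices. Under any other attack the hub survives, since it has more than $t+1$ controllers as neighbors. Then at most $n_0+t+1<\alpha$ vertices are disabled.

If no small cover exists, attack the hub and apply statement 2 to the controllers in $G_0$. This disables at least $1+(M-k)+\lambda t=\alpha$ vertices. ∎

**Corollary 8.** *On graphs of maximum degree at most $\Delta$, CP(Pure Defense, Any Pure Attack) is in $\mathsf P$ for $\Delta\le1$, is $\mathsf{NP}$-complete for $\Delta=2$, and is $\Sigma_2^{\mathsf P}$-complete for every $\Delta\ge3$.*

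*Proof.* For $\Delta\le2$ the treewidth is at most 2, so safety can be tested in polynomial time [8, Theorem 8]. For $\Delta\le1$, a defense is determined up to automorphism by the number of defended isolated vertices and the numbers of edges with one and with two controllers. We can try all $O(n^3)$ possibilities. The rest follows from Theorems 6 and 7. ∎

## 6 Open Problems

In terms of $n$, the threshold exponent for approximation with an $\mathsf{NP}$ oracle lies between $1/3$ and $1/2$. We do not know its value. Our reduction loses a factor of about $q$ in size because it enforces conflicts with edges between almost all pairs of nodes in a copy.

We have not optimized the exponent $\eta$ in Theorem 6. Does hardness with gap $\ell^{1-\varepsilon}$ also hold for bounded degree?

Theorem 7 shows that the defender's problem is $\mathsf{NP}$-hard on planar graphs, but it does not determine the exact complexity on that class.

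## A Full Proofs

For a word $p$, let $\mathrm{num}(p)$ be the integer with binary representation $p0^{m-|p|}$, and let $\mathrm{num}(\top)=2^m$. Waiting and descending preserve $\mathrm{num}$, while
$$\mathrm{num}(\mathrm{next}(p))=\mathrm{num}(p)+2^{m-|p|}.$$

**Claim A.** *If $\varphi(x,y)$ holds for all $y$, then every tour visits a position in $\Gamma(p)$ for some prefix $p$ of $x$.*

*Proof.* Along a tour, $\mathrm{num}$ grows from $0$ to $2^m$. Some move $p\to\mathrm{next}(p)$ therefore satisfies $\mathrm{num}(p)\le\mathrm{num}(x)<\mathrm{num}(p)+2^{m-|p|}$. This means that $p$ is a prefix of $x$. Since $x$ cannot be refuted, the move is a skip, and it takes place at a position in $\Gamma(p)$. ∎

**Claim B.** *If $\varphi$ is a no-instance, then every set of at most $q$ positions is avoided by some tour with at most $2q(2r+1)$ stations.*

*Proof.* The *canonical path* from a position $z$ to a position $z'$ corrects the differing bits from left to right. For a set $Y$ of positions, call $z$ *$Y$-good* if this path avoids $Y$ for more than half of all $z'$, and *$Y$-bad* otherwise. We use three facts.

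- A $Y$-good position lies outside $Y$ and is good for every subset of $Y$.
- Two $Y$-good positions are joined by a simple path that avoids $Y$ and has at most $2r+1$ positions. Indeed, their canonical paths to some common $z'$ both avoid $Y$.
- At most $2(r+1)|Y|$ positions are $Y$-bad. To see this, choose $z,z'$ independently and uniformly. For each $i=0,\dots,r$, the position reached after treating $i$ coordinates is uniform. So the canonical path meets $Y$ with probability at most $(r+1)|Y|/2^r$.

Let $F_{-1}$ be the set to be avoided. Choose an $F_{-1}$-good position $z_0$, and let $P_0$ be the one-vertex path at $z_0$. We construct further paths $P_j$ in phases and write $F_j=F_{j-1}\cup V(P_j)$ for $j\ge0$. The initial state is the empty word, and we stop upon reaching $\top$.

In phase $j\ge1$, let $p$ be the current word. If $\Gamma(p)$ contains an $F_{j-1}$-good position, take it as $z_j$ and choose the move *skip*. Otherwise, call $p$ *stuck* and take any $F_{j-1}$-good position as $z_j$. In this case, choose *descend* if $|p|<m$ and *refute* if $|p|=m$. Refuting is legal because $\varphi$ is a no-instance. Both $z_{j-1}$ and $z_j$ are $F_{j-2}$-good. Let $P_j$ be a simple path from $z_{j-1}$ to $z_j$ that avoids $F_{j-2}$ and has at most $2r+1$ positions.

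For $0\le j\le2q$, we have $|F_{j-1}|\le q+j(2r+1)\le q(4r+3)$. By (2), fewer than $m^3q/2$ positions are $F_{j-1}$-bad. By (1), there are at least $m^3q/2$ positions in total. So all required choices exist up to phase $2q$.

Suppose that phase $2q$ is executed. The words of the first $2q$ phases are distinct, because each phase increases the pair $(\mathrm{num}(p),|p|)$ lexicographically. For each stuck word $p$ among them, all of $\Gamma(p)$ is $F_{2q-1}$-bad. By (1), at most $q-1$ of these words are stuck.

On the other hand, every proper prefix of the current word was stuck earlier. This follows by induction: we descend only from stuck words, and every proper prefix of $\mathrm{next}(p)$ is a proper prefix of $p$. So each nonempty word considered extends a stuck word by one bit. This gives $2q\le1+2(q-1)$, a contradiction. We therefore reach $\top$ in at most $2q-1$ phases.

Turn $P_j$ into a path of stations by appending the bit $j\bmod2$ to each position. The last station of $P_{j-1}$ is then adjacent to the first station of $P_j$. Paths whose indices have equal parity are disjoint, because $P_j$ avoids $F_{j-2}$. Their concatenation is thus a simple path with at most $2q(2r+1)$ stations that avoids $F_{-1}$. Perform the move of phase $j$ on arrival at the last station of $P_j$, and wait at all other steps. This is the required tour. ∎

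**Claim C.** *A set of items has total weight $t$ if and only if it consists of an edge and its two ends.*

*Proof.* An edge and its ends have total weight $t$ by definition. For the converse, note that $B<a_i<3B/2$ for every node $i$. All node items together weigh less than $t$, and each edge item weighs more than $t-3B\ge t/2$. A set of weight $t$ therefore contains exactly one edge item, say $\{u,v\}$.

Its node items have total weight $a_u+a_v\in(2B,3B)$, so there are exactly two of them, say $i$ and $j$. Then
$$i+j+2N(i^2+j^2)=u+v+2N(u^2+v^2).$$
Both $i+j$ and $u+v$ are less than $2N$. Hence $i+j=u+v$ and $i^2+j^2=u^2+v^2$, which gives $\{i,j\}=\{u,v\}$. ∎
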